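# Linearize, Then Telescope: A Short Proof of the KL-MOPD Joint Objective Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

KL-MOPD distills two teachers into one generative recommender, weighting each teacher at each token by its KL divergence from the initial student. Yang et al. [1] proved a lower bound on the joint objective gained over equal weights. Their proof passes through an auxiliary sequence of variances and then corrects for a shift in the prefix distribution.

We give a shorter proof that needs neither step. The inequality $e^z\ge 1+z$, applied to whole items, reduces the comparison to one expectation under the initial student. A telescoping sum and a difference of squares then produce the gain. The argument proves the full theorem and lowers its remainder constant from $\frac{19T}{24}+\frac12\sum_{t=1}^T\sqrt{t-1}$ to $\frac{2T+3}{8}$, where $T$ is the number of tokens. It covers both the token-wise optimal students analyzed in [1] and the exact minimizers of the distillation losses.

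**Keywords:** Generative Recommendation; On-Policy Distillation; Policy Improvement Bounds

## 1 Introduction

A generative recommender writes an item as a string of tokens and produces that string one token at a time [2]. When it must serve two objectives, such as clicks and transaction value, one can train a teacher for each and distill both into a single student. On-policy distillation [3] compares the student with the teachers on prefixes that the student itself generates.

**KL-Weighted Distillation.** Vanilla multi-objective on-policy distillation (MOPD) treats the two teachers equally. KL-MOPD [1] instead favors, at each position, the teacher that is farther from the initial student. The main theorem of [1] says that this raises the sum of the objectives by at least an explicit sum of squares, less a higher-order remainder.

**Challenges in the Analysis.** The two students generate different prefixes, whereas the weights are averages over the prefixes of a third policy, the initial student. Moreover, the weights are built from KL divergences, whereas the conclusion concerns objective values. The proof in [1], the only one we know of, bridges these two gaps with a chain of token-level approximations.

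**Our Proof.** We close the first gap with a pointwise inequality: an optimal student dominates the unnormalized geometric mixture of its teachers. We close the second by expressing the objectives through the teachers' log-probability ratios, whose means are exactly the negatives of the KL divergences in the theorem.

> **Our Contributions**
>
> - We prove the main theorem of [1] from two elementary lemmas, with the same hypotheses and a smaller remainder (Theorem 3.1).
> - The same proof covers the exact minimizers of the losses, which generally differ from the policies analyzed in [1].
> - In a separate refinement, not needed for the main theorem, we make the remainder independent of $T$ (Proposition 3.2).

## 2 Preliminaries

Sections 2.1 and 2.2 recall the setting of [1]. Section 2.3 describes the steps of its proof that we remove.

### 2.1 Task Formulation

A request $x$ is drawn from $\mathcal X$. An item is a sequence $y=(y_1,\dots,y_T)$ over a finite vocabulary, and a policy factorizes as $\pi(y|x)=\prod_t\pi(y_t|x,y_{<t})$. We write $\mathbb E_{\mathcal X,\pi}$ for expectation over $x\sim\mathcal X$ and $y\sim\pi(\cdot|x)$.

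The click and value objectives satisfy $0\le u_j(x,y)\le L_j$ for $j\in\{c,v\}$, and $L=\max\{L_c,L_v\}$. The joint objective of $\pi$ is $\mathbb E_{\mathcal X,\pi}[u_c+u_v]$.

### 2.2 Multi-Objective On-Policy Distillation

**Single-Objective Teachers.** Let $\pi_0$ be the initial student and let $\beta>0$. The teachers are the KL-regularized optima

$$
\pi_j(y|x)\propto\pi_0(y|x)\,e^{u_j(x,y)/\beta},\qquad j\in\{c,v\}. \tag{2.1}
$$

All policies below have the same support as $\pi_0$, and we work on that support.

**Weights and Loss.** The initial discrepancies are

$$
d_{j,t}=\mathbb E_{\mathcal X,\pi_0}\Big[\mathbb D_{\rm KL}\big(\pi_0(\cdot|x,y_{<t})\,\|\,\pi_j(\cdot|x,y_{<t})\big)\Big],
$$

assumed positive as in [1]. Put $d_t=d_{c,t}+d_{v,t}$. Nonnegative weights with $\alpha_{c,t}+\alpha_{v,t}=1$ define the loss

$$
\mathcal L_\alpha(\pi)=\mathbb E_{\mathcal X,\pi}\Big[\sum_{t=1}^T\sum_{j}\alpha_{j,t}\,\mathbb D_{\rm KL}\big(\pi(\cdot|x,y_{<t})\,\|\,\pi_j(\cdot|x,y_{<t})\big)\Big]. \tag{2.2}
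$$

Vanilla MOPD takes $\alpha_{j,t}=1/2$, and KL-MOPD takes $\alpha_{j,t}=d_{j,t}/d_t$.

**Optimal Students.** Define the unnormalized geometric mixtures

$$
g_t(a|x,y_{<t})=\prod_j\pi_j(a|x,y_{<t})^{\alpha_{j,t}},\qquad G_\alpha(y|x)=\prod_{t=1}^T g_t(y_t|x,y_{<t}).
$$

There are two ways to normalize them:

$$
\pi^{\rm tok}_\alpha(y|x)=\prod_{t=1}^T\frac{g_t(y_t|x,y_{<t})}{\sum_a g_t(a|x,y_{<t})},\qquad
\pi^{\rm item}_\alpha(y|x)=\frac{G_\alpha(y|x)}{\sum_{y'}G_\alpha(y'|x)}. \tag{2.3}
$$

The first minimizes the weighted KL divergence at each prefix separately. It is the optimal policy as defined in the appendix of [1]. The second minimizes (2.2) over all policies, because $\mathcal L_\alpha(\pi)=\mathbb E_{\mathcal X,\pi}[\log(\pi/G_\alpha)]$. The two generally differ [4]. We call either one an *optimal student*.

### 2.3 The Cost of the Existing Proof

The proof in [1] introduces the martingale of conditional expected objectives and the variances of its increments. It then takes four steps:

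1. It converts each $d_{j,t}$ into such a variance, using a cumulant expansion with a third-derivative bound.
2. It writes the student's next-token distribution as an exponential tilt by the increments, with a remainder.
3. It replaces tilted expectations by covariances, using a separate reweighting lemma.
4. It moves those covariances from the student's prefixes to those of $\pi_0$, using the KL chain rule and Pinsker's inequality.

The last step is the source of the term $\sum_t\sqrt{t-1}$.

## 3 Methodology

Section 3.1 explains the two ideas behind our proof, and Section 3.2 states what they give.

### 3.1 Linearization and Telescoping

**Linearizing Whole Items.** Let $\ell_{j,t}$ be the log-ratio of the probabilities that $\pi_j$ and $\pi_0$ assign to token $t$. Every denominator in (2.3) is at most one, so an optimal student $\pi$ satisfies

$$
\pi/\pi_0\ \ge\ 1+\sum_{t,j}\alpha_{j,t}\ell_{j,t}.
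$$

The right side is linear in the weights. Since the inequality concerns complete items, it replaces steps 2–4 above without any comparison of prefix distributions.

**Telescoping the Objective.** Up to a function of $x$, the quantity $(u_c+u_v)/\beta$ equals $\sum_t(\ell_{c,t}+\ell_{v,t})$. Shifting weight between the teachers at position $t$ changes the linear bound in the direction $\ell_{c,t}-\ell_{v,t}$. The main term of their product is $\ell_{c,t}^2-\ell_{v,t}^2$. A scalar convexity inequality, which replaces step 1, shows that its mean is close to $2(d_{c,t}-d_{v,t})$.

### 3.2 Analysis of KL-MOPD

**Theoretical Guarantees.** Define

$$
S_{\rm KL}=\sum_{t=1}^T\frac{(d_{c,t}-d_{v,t})^2}{d_{c,t}+d_{v,t}},\qquad
K=\sum_{t=1}^T d_t,\qquad
D_T=\frac{19T}{24}+\frac12\sum_{t=1}^T\sqrt{t-1}.
$$

> **Theorem 3.1** (*Joint Objective Improvement*). Let $\pi_{cv,\rm KL}$ and $\pi_{cv,\rm U}$ be optimal students for KL-MOPD and vanilla MOPD, and let
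> $$\Delta=\mathbb E_{\mathcal X,\pi_{cv,\rm KL}}[u_c+u_v]-\mathbb E_{\mathcal X,\pi_{cv,\rm U}}[u_c+u_v].$$
> For every $T\ge1$ and $\beta>0$,
> $$\Delta\ \ge\ \beta S_{\rm KL}-\Big(T+\frac32\Big)LK\ \ge\ \beta S_{\rm KL}-\frac{2T+3}{8}\,\frac{L^3}{\beta^2}\ \ge\ \beta S_{\rm KL}-\frac{D_TL^3}{\beta^2}. \tag{3.1}$$
> In particular, $\Delta>0$ whenever $S_{\rm KL}>D_TL^3/\beta^3$.

Appendix A contains the complete proof. For the students $\pi^{\rm tok}_\alpha$, the last bound in (3.1) and its consequence are exactly the main theorem of [1]. At $T=5$, the middle bound has constant $1.625$, compared with $D_5\approx7.03$.

**Long Sequences.** Only one error term in the proof carries the factor $T$. Appendix B estimates that term differently and obtains the following.

> **Proposition 3.2** (*Length-Independent Remainder*). In the setting of Theorem 3.1,
> $$\Delta\ \ge\ \beta S_{\rm KL}-\frac{11}{2}LK\ \ge\ \beta S_{\rm KL}-\frac{11}{8}\,\frac{L^3}{\beta^2}.$$

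**Scope.** Like the theorem in [1], these results concern teachers of the exact form (2.1). For such teachers, (A.4) below gives $S_{\rm KL}\le K\le L^2/(4\beta^2)$. The TencentGR estimates in [1] are $L=1$, $\beta\approx6.48$ and $S_{\rm KL}\approx0.05$, whereas this ceiling is about $0.006$. Those estimates therefore fall outside the model, and we draw no conclusion about the trained systems.

## 4 Related Work

**KL-Weighted Distillation.** The setting, the weights and the original theorem are due to Yang et al. [1]. We share two standard preliminary facts with their proof, and rederive both. One is Hoeffding's lemma [5]. The other is that token log-ratios are increments of a soft value function (see also [6]). Our difference of squares plays the role of their cancellation of cross-covariances. Lu and Jiang [7] give a related first-order covariance law for sequence-level tilts.

**Policy Improvement Bounds.** Controlling a change of state distribution by total variation is a standard route to such bounds [8]. Bounding a nonnegative return from below through the log-likelihood ratio is also classical. It goes back to Dayan and Hinton [9], and the linear form that we use appears in Le Roux [10]; see also Ghosh et al. [11]. Lemma A.1 applies that idea to the objective under one student and to its complement under the other.

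**Geometric Mixtures.** These mixtures are logarithmic opinion pools, whose normalizing constants are well known to be at most one; see Heskes [12]. Di et al. [4] derive the sequence-level reverse-KL minimizer for several teachers and explain how it differs from token-wise normalization.

## 5 Conclusion and Future Directions

The KL-MOPD guarantee follows from a pointwise lower bound on the student and a telescoping decomposition of the objective. The proof uses optimality only through the inequality $\pi\ge G_\alpha$. That inequality persists with more than two teachers, but the cross terms between teachers then no longer cancel. Finding weights that account for those terms is a natural next question.

## A Proof of Theorem 3.1

Appendix A.1 fixes notation and records the basic properties of the teachers. Appendix A.2 proves the theorem.

### A.1 Preliminary Results

**Notation.** From now on $\mathbb E=\mathbb E_{\mathcal X,\pi_0}$, and $\mathbb E_t$ is the corresponding conditional expectation given $(x,y_{\le t})$. Set

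$$
\varepsilon=\frac L\beta,\qquad r=\frac{u_c+u_v}{\beta}\in[0,2\varepsilon],\qquad
\ell_{j,t}=\log\frac{\pi_j(y_t|x,y_{<t})}{\pi_0(y_t|x,y_{<t})},\qquad h_t=\ell_{c,t}-\ell_{v,t}.
$$

**The Log-Ratios Telescope.** For $0\le t\le T$, let $V_{j,t}=\log\mathbb E_t[e^{u_j/\beta}]\in[0,\varepsilon]$. Summing (2.1) over continuations gives $\pi_j(y_{\le t}|x)=\pi_0(y_{\le t}|x)\,e^{V_{j,t}-V_{j,0}}$. Hence

$$
\ell_{j,t}=V_{j,t}-V_{j,t-1},\qquad |\ell_{j,t}|\le\varepsilon,\qquad V_{j,T}=u_j/\beta. \tag{A.1}
$$

**Their Means.** By definition, $-\mathbb E_{t-1}[\ell_{j,t}]$ is the next-token KL divergence from $\pi_0$ to $\pi_j$, and

$$
\mathbb E[\ell_{j,t}]=-d_{j,t},\qquad \mathbb E[e^{\ell_{j,t}}]=1. \tag{A.2}
$$

Since that divergence is nonnegative, conditioning on $(x,y_{<t})$ gives

$$
\big|\mathbb E[W(\ell_{c,t}\pm\ell_{v,t})]\big|\le2\varepsilon d_t\quad\text{whenever }W=W(x,y_{<t})\text{ and }|W|\le2\varepsilon. \tag{A.3}
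$$

**The Total Discrepancy.** Hoeffding's lemma states that $\log\mathbb E[e^Z]-\mathbb E[Z]\le\varepsilon^2/8$ for any random variable $Z\in[0,\varepsilon]$. (The second derivative of $\lambda\mapsto\log\mathbb E[e^{\lambda Z}]$ is the variance of a $[0,\varepsilon]$-valued variable, so it is at most $\varepsilon^2/4$. Integrate twice.) Apply the lemma given $x$. By (A.1) and (A.2),

$$
K=\sum_j\mathbb E\big[V_{j,0}-u_j/\beta\big]\le\varepsilon^2/4. \tag{A.4}
$$

### A.2 Main Proof of Theorem 3.1

**Proof Overview.** Lemma A.1 bounds the gain from below in terms of the numbers $\mathbb E[rh_t]$, and Lemma A.2 evaluates those numbers. Throughout,

$$
\delta_t=\frac{d_{c,t}-d_{v,t}}{2d_t}\in\Big[-\frac12,\frac12\Big],
$$

so that the KL-MOPD weights are $\alpha_{c,t}=\frac12+\delta_t$ and $\alpha_{v,t}=\frac12-\delta_t$.

> **Lemma A.1** (*Linearization*).
> $$\frac\Delta\beta\ \ge\ \sum_{t=1}^T\delta_t\,\mathbb E[rh_t]-\varepsilon K.$$

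*Proof.* By the weighted AM–GM inequality, $\sum_a g_t(a|x,y_{<t})\le1$, so $\pi_\alpha^{\rm tok}\ge G_\alpha$. Summing over items gives $\sum_yG_\alpha(y|x)\le1$, so $\pi_\alpha^{\rm item}\ge G_\alpha$ too. Thus either optimal student $\pi$ satisfies

$$
\frac{\pi(y|x)}{\pi_0(y|x)}\ \ge\ e^{A}\ \ge\ 1+A,\qquad\text{where }A=\sum_{t,j}\alpha_{j,t}\ell_{j,t}.
$$

Write $A_{\rm KL}$ and $A_{\rm U}$ for $A$ under the two choices of weights. Both $r$ and $2\varepsilon-r$ are nonnegative, so

$$
\mathbb E_{\mathcal X,\pi_{cv,\rm KL}}[r]\ge\mathbb E[r(1+A_{\rm KL})],\qquad
\mathbb E_{\mathcal X,\pi_{cv,\rm U}}[2\varepsilon-r]\ge\mathbb E[(2\varepsilon-r)(1+A_{\rm U})].
$$

Adding these and cancelling $2\varepsilon$ yields

$$
\Delta/\beta\ \ge\ \mathbb E[r(A_{\rm KL}-A_{\rm U})]+2\varepsilon\,\mathbb E[A_{\rm U}].
$$

Finally, $A_{\rm KL}-A_{\rm U}=\sum_t\delta_th_t$, and $\mathbb E[A_{\rm U}]=-K/2$ by (A.2). ∎

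> **Lemma A.2** (*Difference of Squares*). For $1\le t\le T$,
> $$\big|\mathbb E[rh_t]-2(d_{c,t}-d_{v,t})\big|\le2\varepsilon K+\varepsilon d_t.$$

*Proof.* By (A.1), $r=V_{c,t-1}+V_{v,t-1}+\sum_{s\ge t}(\ell_{c,s}+\ell_{v,s})$. Multiplying by $h_t$ gives

$$
rh_t=\underbrace{(V_{c,t-1}+V_{v,t-1})\,h_t}_{\text{past}}
+\underbrace{\ell_{c,t}^2-\ell_{v,t}^2}_{\text{present}}
+\underbrace{\sum_{s>t}h_t\,(\ell_{c,s}+\ell_{v,s})}_{\text{future}}. \tag{A.5}
$$

Apply (A.3) at position $t$ with $W=V_{c,t-1}+V_{v,t-1}$, and at each position $s>t$ with $W=h_t$. The means of the past and future terms then total at most $2\varepsilon\sum_{s\ge t}d_s\le2\varepsilon K$ in absolute value.

For the present term, let $\varphi(z)=e^z-1-z\ge0$. Convexity and $\varphi(0)=0$ give $\varphi(\lambda z)\le\lambda\varphi(z)$ for $\lambda\in[0,1]$. Hence, for all real $z$,

$$
|2\varphi(z)-z^2|=2|z|\int_0^1\varphi(\lambda z)\,d\lambda\le|z|\,\varphi(z).
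$$

Take $z=\ell_{j,t}$. Then $|z|\le\varepsilon$ by (A.1) and $\mathbb E[\varphi(z)]=d_{j,t}$ by (A.2), so

$$
\big|\mathbb E[\ell_{j,t}^2]-2d_{j,t}\big|\le\varepsilon d_{j,t}. \tag{A.6}
$$

The mean of the present term is therefore within $\varepsilon d_t$ of $2(d_{c,t}-d_{v,t})$. ∎

> **Theorem 3.1** (*restated*).
> $$\Delta\ \ge\ \beta S_{\rm KL}-\Big(T+\frac32\Big)LK\ \ge\ \beta S_{\rm KL}-\frac{2T+3}{8}\,\frac{L^3}{\beta^2}\ \ge\ \beta S_{\rm KL}-\frac{D_TL^3}{\beta^2}.$$
> In particular, $\Delta>0$ whenever $S_{\rm KL}>D_TL^3/\beta^3$.

*Proof.* We have $\sum_t2\delta_t(d_{c,t}-d_{v,t})=S_{\rm KL}$ and $|\delta_t|\le\frac12$. The two lemmas give

$$
\frac\Delta\beta\ \ge\ S_{\rm KL}-\frac12\sum_{t=1}^T(2\varepsilon K+\varepsilon d_t)-\varepsilon K
\ =\ S_{\rm KL}-\Big(T+\frac32\Big)\varepsilon K.
$$

Multiplying by $\beta$ proves the first inequality. The second follows from (A.4), and the third from $\frac{2T+3}{8}\le\frac{15T}{24}\le D_T$. The last expression in the chain is positive when $S_{\rm KL}>D_TL^3/\beta^3$. ∎

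## B Proof of Proposition 3.2

Theorem 3.1 does not depend on this appendix.

**Isolating the Future Terms.** Let

$$
F=\sum_t\delta_t\,\mathbb E\Big[h_t\sum_{s>t}(\ell_{c,s}+\ell_{v,s})\Big].
$$

In Appendix A.2, Lemma A.1 costs $\varepsilon K$. After weighting by $\delta_t$ and summing, the past and present terms of (A.5) cost at most $\varepsilon K$ and $\varepsilon K/2$. Thus $\Delta/\beta\ge S_{\rm KL}-\frac52\varepsilon K-|F|$. In view of (A.4), it suffices to show that $|F|\le3\varepsilon K$.

**Bounding the Remaining Discrepancy.** Put

$$
\kappa_t=-\mathbb E_{t-1}[\ell_{c,t}+\ell_{v,t}]\ge0,\qquad C_t=\sum_{s>t}\kappa_s,\qquad \eta=\min\{2\varepsilon,\varepsilon^2/4\}.
$$

By (A.1) and Hoeffding's lemma given $(x,y_{\le t})$,

$$
\mathbb E_t[C_t]=\sum_j\big(V_{j,t}-\mathbb E_t[u_j/\beta]\big)\le\eta.
$$

As $\kappa_t$ depends only on $(x,y_{<t})$ and has mean $d_t$, we get $\mathbb E[\kappa_tC_{t-1}]\le\eta d_t$. Since $C_0^2\le2\sum_t\kappa_tC_{t-1}$, it follows that $\mathbb E[C_0^2]\le2\eta K$. This is the classical energy inequality for increasing processes.

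**Applying Cauchy–Schwarz.** Let $\bar h_t=\mathbb E_{t-1}[h_t]$, so that $|\bar h_t|\le\kappa_t$, and let $M=\sum_t\delta_t(h_t-\bar h_t)$. The summands of $M$ are martingale differences and hence orthogonal. By (A.6),

$$
\mathbb E[M^2]\le\frac14\sum_t\mathbb E[h_t^2]\le\frac12\sum_{t,j}\mathbb E[\ell_{j,t}^2]\le\frac{(2+\varepsilon)K}{2}.
$$

Conditioning each future term on $(x,y_{<s})$ gives $-F=\sum_t\delta_t\mathbb E[h_tC_t]$. The difference $C_0-C_t$ depends only on $(x,y_{<t})$, so it is orthogonal to $h_t-\bar h_t$. Therefore

$$
-F=\mathbb E[MC_0]+\sum_t\delta_t\,\mathbb E[\bar h_tC_t].
$$

Apply Cauchy–Schwarz to the first term and $|\bar h_tC_t|\le\kappa_tC_{t-1}$ to the second. Since $(2+\varepsilon)\eta\le\varepsilon^2/2+2\varepsilon^2\le4\varepsilon^2$ and $\eta\le2\varepsilon$,

$$
|F|\le K\sqrt{(2+\varepsilon)\eta}+\frac{\eta K}{2}\le3\varepsilon K. \qquad ∎
$$
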